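# Robust, smooth, time-invariant regulation of nonholonomic systems with four or more states: the smallest inadmissible set has dimension two or three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study completely nonholonomic kinematic systems on $\mathbb R^n$, with an input matrix of constant rank $m<n$, subject to bounded disturbances that may violate the constraints. For every such system with $n\ge4$, and for the nonholonomic integrator, we prove the existence of a smooth, time-invariant state feedback with two properties. All trajectories are bounded in terms of the initial state and the size of the disturbance. For each disturbance, the asymptotic bound of input-to-state stability holds outside a null set of initial states, whose topological dimension is at most two if $n$ is odd and three if $n$ is even. On bounded sets the design also tolerates sufficiently small measurement and modelling errors. These dimensions are optimal: even without disturbances, no locally Lipschitz feedback that makes the origin totally stable has a smaller exceptional set. Moreover, no such feedback dissipates an energy function whose minimum at the origin is an isolated critical point.

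## 1. Introduction

Brockett's condition [2] rules out asymptotic stabilization of a nonholonomic system by smooth, time-invariant feedback. It does not say how many initial conditions must be given up. Starting from field-oriented control [3], Yi, Ortega and Zhang [1] designed a smooth passivity-based feedback that drives the nonholonomic integrator to zero from every state outside a plane and a line. They called these exceptional states *inadmissible*. For higher-order chained forms they stated a local result. One of their motivations was robustness to noise and uncertainty, which they examined by simulation.

For unperturbed driftless systems, smooth almost global stabilizers exist in great generality, by a theorem of Rifford [4]. In the absence of singular minimizers, Rifford and Trélat [5] obtained stabilizers that are smooth outside a set of dimension at most $n-1$. Robustness is a separate difficulty. A static feedback, even a discontinuous one, cannot stabilize all initial states of these systems robustly with respect to measurement errors [6]. The available remedies include discontinuous sampled feedback against actuator errors [7], dynamic feedback for practical stabilization [8], and hybrid feedback [9].

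This paper addresses the following questions.

- Can a smooth, time-invariant feedback regulate the state to zero and also withstand persistent disturbances in all directions, including slip?
- If so, how small can its inadmissible set be?

For every completely nonholonomic system with $n\ge4$, and for the nonholonomic integrator, the first answer is yes. This covers chained forms of all orders. The second answer is that the least possible dimension is
$$
\nu_n:=\begin{cases}2,& n\text{ odd},\\ 3,& n\text{ even}.\end{cases}
$$
It does not depend on the number of inputs or on the degree of nonholonomy, and it does not grow with $n$. The state regulators of [1], by contrast, cannot have this robustness.

Our asymptotic objective is a form of Angeli's almost global input-to-state stability [10]. The link between total stability and nested attractors is classical [20]. Euler characteristic obstructions for attractors and safe sets are due to Kvalheim and Koditschek [12]. Our constructions use Rantzer's density argument [11] and Asimov's round handles [13].

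Section 2 states the results and gives a general design based on nested trapping regions. Section 3 applies it to the nonholonomic integrator, and Section 4 to systems with $n\ge4$. Section 5 proves optimality, and Section 6 contains concluding remarks. An auxiliary matching lemma is proved in Appendix A.

**Notation.** Smooth means $C^\infty$, and $\|d\|$ is the supremum norm of a signal. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. A *domain* is a compact $n$-dimensional submanifold of $\mathbb R^n$ with smooth boundary. Unless qualified, dimension means topological (covering) dimension.

## 2. Robust Regulation of Nonholonomic Systems via Nested Trapping Regions

Consider
$$
\dot x=S(x)u+d(t),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}
$$
where $S$ is smooth and has rank $m<n$ everywhere. The system is *completely nonholonomic*: the columns of $S$ and their iterated Lie brackets span $\mathbb R^n$ at every point. Hence $m\ge2$ and $n\ge3$. The disturbance $d$ is measurable and bounded, and may point in any direction.

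Let $\mathcal D(x)$ be the range of $S(x)$. A vector field $f$ is *horizontal* if $f(x)\in\mathcal D(x)$. It is then the unperturbed closed loop of the feedback $u=(S^\top S)^{-1}S^\top f$.

For $n\ge4$, call a set *thin* if its Hausdorff dimension is at most $\nu_n$. For $n=3$, call it thin if it lies in a countable union of compact null sets. In both cases a thin set has measure zero and dimension at most $\nu_n$ [19]. Thinness is preserved by countable unions and by $C^1$ diffeomorphisms.

**Theorem 1.** *Assume that $n\ge4$, or that (1) is the nonholonomic integrator. There exist a smooth feedback $u:\mathbb R^n\to\mathbb R^m$ with $u(0)=0$, and functions $\alpha,\gamma\in\mathcal K_\infty$, with the following properties.*

**R1.** *For every initial state and every disturbance,*
$$|x(t)|\le\max\{\alpha(|x(0)|),\gamma(\|d\|)\},\qquad t\ge0.$$

**R2.** *For every disturbance there is a thin set $\mathcal I_d$ such that*
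$$x(0)\notin\mathcal I_d\quad\Longrightarrow\quad\limsup_{t\to\infty}|x(t)|\le\gamma(\|d\|).$$

**R3.** *Given $R>r>0$, there is $\delta>0$ with the following property. Replace $d(t)$ by a perturbation $\Delta(t,x)$, measurable in $t$ and $C^1$ in $x$, with $|\Delta|+|\partial_x\Delta|\le\delta$ for $|x|\le\alpha(R)$. Then R1 and R2 hold for $|x(0)|\le R$, with $r$ in place of $\gamma(\|d\|)$.*

*If $n\ge4$, the sets $\mathcal I_d$ are also nowhere dense, the origin is the only equilibrium for $d=0$, and one may prescribe $\alpha(s)=cs$ for any $c>1$.*

For $d=0$, R1 and R2 give Lyapunov stability and almost global convergence to zero. Property R3 covers small measurement noise $e(t)$, through $\Delta=S(x)[u(x+e(t))-u(x)]$, and $C^1$-small errors in $S$.

The origin is *totally stable* for $\dot x=f(x)$ if, for every $r>0$, there is $\delta>0$ such that all solutions of $\dot x=f(x)+d(t)$ with $|x(0)|<\delta$ and $\|d\|<\delta$ satisfy $|x(t)|<r$ for $t\ge0$. Property R1 implies total stability.

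**Theorem 2.** *Let $f$ be a locally Lipschitz vector field near $0\in\mathbb R^n$, $n\ge3$. Assume that it fails Brockett's test: for some neighbourhood $U$ of $0$, the set $f(U)$ is not a neighbourhood of $0$. If the origin is totally stable, then:*

**L1.** *Every neighbourhood of the origin contains a compact, forward invariant set $K$ with $0\notin K$ and $\dim K\ge\nu_n$.*

**L2.** *No $C^1$ function $H$, for which the origin is a local minimum and an isolated critical point, satisfies $\nabla H^\top f\le0$ near the origin.*

Every closed loop $f=Su$ fails Brockett's test, because a vector outside $\mathcal D(0)$ lies outside $\mathcal D(x)$ for small $x$. Thus the dimension in Theorem 1 is optimal for each system it covers.

The next proposition reduces Theorem 1 to a geometric construction.

**Proposition 1.** *Let $f_0$ be a smooth horizontal field on $\mathbb R^n\setminus\{0\}$. Let $N_k$, $k\in\mathbb Z$, be domains, with shells $W_k:=N_{k+1}\setminus\operatorname{int}N_k$. Assume the following conditions.*

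**C1.** *$N_k\subset\operatorname{int}N_{k+1}$, $\ \bigcap N_k=\{0\}$, and $\bigcup N_k=\mathbb R^n$.*

**C2.** *The field $f_0$ points strictly into $N_k$ along $\partial N_k$.*

**C3.** *One of the following holds.*

*(a) $n=3$ and $\operatorname{div}f_0>0$.*

*(b) $n\ge4$, and each $W_k$ contains exactly one complete orbit of $f_0$. This orbit is periodic, and near it there are coordinates $(\vartheta,p,q)\in S^1\times\mathbb R^{n-\nu_n}\times\mathbb R^{\nu_n-1}$ in which*
$$\dot\vartheta=1,\qquad\dot p=p,\qquad\dot q=-q. \tag{2}$$

*Then, for a suitable smooth $\kappa>0$ on $\mathbb R^n\setminus\{0\}$, the feedback*
$$u=\kappa\,(S^\top S)^{-1}S^\top f_0,\qquad u(0)=0, \tag{3}$$
*is smooth and satisfies R1–R3. One may use any $\alpha\in\mathcal K_\infty$ such that every $x\ne0$ belongs to some $N_l$ contained in the ball of radius $\alpha(|x|)$. The set $\mathcal I_d$ is closed when $\|d\|>0$.*

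*Proof.* In case (b), fix a small tube $U_k=\{|p|,|q|\le r_k\}$ in the interior of each shell. We only use functions $\kappa$ that are constant on each tube. We claim that there are numbers $\varepsilon_k>0$, independent of $\kappa$, such that the system $\dot x=\kappa f_0+\Delta$ has the following properties.

1. If $|\Delta/\kappa|\le\varepsilon_k$ on $\partial N_k$, then $N_k$ and its interior are forward invariant.
2. If $\|\Delta(t,\cdot)/\kappa\|_{C^1(W_k)}\le\varepsilon_k$ for all $t$, then the initial states whose solutions stay in $W_k$ from some time on form a thin set.

The first claim follows from C2.

For the second, consider case (a). The divergence of $\kappa^{-1}(\kappa f_0+\Delta)$ is bounded below on $W_k$ by a positive constant when $\varepsilon_k$ is small. The states at an integer time $T$ whose solutions then remain in $W_k$ form a compact set. By Liouville's formula, its volume with density $1/\kappa$ grows exponentially unless it is zero. This volume is bounded, so it is zero. Pulling back to time zero and taking the union over $T$ proves the claim.

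In case (b), the time change $d\tau=\kappa\,dt$ turns a solution into a solution of $f_0$ with an error of size at most $\varepsilon_k$. For small $\varepsilon_k$, any such solution that remains in $W_k$ eventually remains in $U_k$. Otherwise, by letting the errors tend to zero and translating time to infinity, we would obtain a complete orbit of $f_0$ in $W_k$ that is not contained in $\operatorname{int}U_k$.

Now compare two solutions that stay in $U_k$ from time $T$ on. Lift $\vartheta$ to $\mathbb R$ and rescale time by the constant $\kappa$. For small $\varepsilon_k$, the perturbation of (2) has Lipschitz constant at most $1/8$. Let $a$ be the distance between the $p$ components, and $b$ the distance between the $(\vartheta,q)$ components. Then
$$\dot a\ge a-\tfrac18(a+b),\qquad\dot b\le\tfrac18(a+b).$$
If $a>b$ at some time, then $a-b$ grows exponentially, which is impossible in $U_k$. So the states in question lie, at time $T$, on a Lipschitz graph over a subset of the $\nu_n$ variables $(\vartheta,q)$. The second claim follows as before.

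Next we choose $\kappa$. Take a partition of unity $\chi_k$ on $\mathbb R^n\setminus\{0\}$, with $\chi_k$ supported in $W_{k-1}\cup W_k\cup W_{k+1}$ and, in case (b), equal to one on $U_k$. Set
$$\kappa=\frac{\sum a_k\chi_k}{\sum b_k\chi_k},$$
with positive coefficients such that $a_k=1$ for $k\ge0$ and $b_k=1$ for $k\le0$. If $a_k\to0$ fast enough as $k\to-\infty$, the resulting series for (3) converges with all derivatives near the origin. Hence $u$ is smooth. If $b_k\to0$ fast enough as $k\to+\infty$, then
$$D_k:=\varepsilon_k/\|1/\kappa\|_{C^1(W_k)}\longrightarrow\infty .$$
Decreasing the $D_k$, we may assume that they increase strictly from $0$ to $\infty$ as $k$ runs over $\mathbb Z$. Choose $\gamma\in\mathcal K_\infty$ with $\gamma(D_{k-1})\ge\max_{N_k}|x|$. A function $\alpha$ as in the statement exists by C1.

Suppose that $D_{k-1}<\|d\|\le D_k$. Both claims apply to all indices $l\ge k$, and the first gives R1. Let $\mathcal I_d$ be the closed set of initial states whose solutions never enter $\operatorname{int}N_k$. Each such solution eventually stays in one shell $W_l$ with $l\ge k$. Hence $\mathcal I_d$ is thin, and R2 follows. For $d=0$ both claims apply to every index, and we let $\mathcal I_0$ be the union of these sets over $k$.

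For R3, choose $N_k$ inside the ball of radius $r$. Only finitely many further domains and shells are involved, so one $\delta$ suffices for all of them. ∎

**Remark 1.** The domains $N_k$ cannot be balls, since Section 5 shows that their Euler characteristic must vanish. Regulation to a point is possible because they shrink to the origin while keeping a nontrivial topology.

## 3. Nonholonomic Integrator

For the nonholonomic integrator, the columns of $S$ are
$$X_1=\partial_1+x_2\partial_3,\qquad X_2=\partial_2 .$$
They are divergence free, and $[X_2,X_1]=\partial_3$.

**Proposition 2.** *The nonholonomic integrator admits a field $f_0$ and domains $N_k$ satisfying C1, C2 and C3(a).*

*Proof.* Put $r^2=(x_1+1)^2+x_2^2$ and $z=x_3-\frac12(x_1+1)x_2$. The solid torus
$$N_0=\{(r-1)^2+z^2\le\tfrac14\}$$
contains the origin in its interior. The control $(x_1+1,x_2)$ gives $(\dot r,\dot z)=(r,0)$. The control $(x_2,-x_1-1)$ gives $(\dot r,\dot z)=(0,r^2/2)$. Hence some horizontal field points strictly inward along $\partial N_0$.

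The dilation $x\mapsto(\mu x_1,\mu x_2,\mu^2x_3)$ preserves $\mathcal D$. For large $\mu$, the images $N_k$ of $N_0$ under its iterates satisfy C1. The shells have connected interiors.

Choose an inward horizontal field near each $\partial N_k$. Multiply it by $e^{C\tau}$, where $\tau$ is its flow time from $\partial N_k$ and $C$ is large. Its divergence is then positive near $\partial N_k$. Normalize its inward flux to $2^{-k}$, and extend these fields to a horizontal field $G$ on $\mathbb R^3\setminus\{0\}$. Then
$$\int_{W_k}\operatorname{div}G=2^{-k}-2^{-k-1}>0 .$$

Choose a smooth $h>0$ that equals $\operatorname{div}G$ near every $\partial N_k$ and has the same integral over each shell. On $W_k$, the function $h-\operatorname{div}G$ is the divergence of a field compactly supported in the interior. Write the sum of these fields as $aX_1+bX_2+c\,\partial_3$. Since
$$\operatorname{div}(c\,\partial_3)=\operatorname{div}\big((X_1c)X_2-(X_2c)X_1\big),$$
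the horizontal field
$$f_0=G+(a-X_2c)X_1+(b+X_1c)X_2$$
has divergence $h$. It equals $G$ near every $\partial N_k$, so C2 holds. ∎

**Remark 2.** The variables $(r,z)$ are those regulated by field-oriented control [3], translated so that the target circle passes through the origin. The construction uses a tube around this circle at every scale.

## 4. Nonholonomic Systems of Higher Order

For $n\ge4$ we first choose the target dynamics without regard to the constraints. We then match the constraints by a change of coordinates. The *degree* of a nowhere zero field on $\mathbb R^n\setminus\{0\}$ is the degree of its direction on a sphere about the origin.

**Lemma 1.** *Let $n\ge4$ and $\mu>1$. There exist a smooth, nowhere zero field $V$ of degree zero on $\mathbb R^n\setminus\{0\}$, and domains $N_k=\mu^kN_0$, satisfying C1, C2 and C3(b), with*
$$\{|x|\le1\}\subset\operatorname{int}N_0,\qquad N_0\subset\{|x|<\mu\}. \tag{4}$$
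*Moreover, the orbits through an open dense set converge to the origin.*

*Proof.* The integer $j=n-\nu_n$ is odd and satisfies $1\le j\le n-2$. Take a ball $B$ about the origin of radius slightly larger than one. Inside $\{|x|<\mu\}$, attach to it a small standard cancelling pair of handles $h^j,h^{j+1}$. After smoothing corners, put
$$N_0=B\cup h^j\cong S^j\times D^{\nu_n}.$$
Then (4) and C1 hold, and $\partial N_0$ is connected.

To pass from $N_0$ to $N_1$, first attach $h^{j+1}$, which gives a ball. Then add a collar to reach $\mu B$, and attach $\mu h^j$. The last handle is attached inside a small disc of a sphere, so its attaching region can be isotoped off the first handle. Thus $W_0$ is a collar of $\partial N_0$ with two disjointly attached handles, of indices $j$ and $j+1$.

We apply Asimov's fundamental lemma [13]. Two handles of indices $j\ge1$ and $j+1$, attached disjointly to one connected boundary component, can be replaced by one round handle $S^1\times D^j\times D^{n-j-1}$, attached along $S^1\times\partial D^j\times D^{n-j-1}$.

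Put the field (2) on the round handle and the inward product field on the collars, as in [13]. This gives a nowhere zero field that enters $W_0$ through $\partial N_1$ and leaves through $\partial N_0$. Its only complete orbit is the core circle. Do the same in every shell and match the collars. The resulting field $V$ satisfies C2 and C3(b). Its degree is $(-1)^n\chi(N_0)=0$, because $j$ is odd.

For the last assertion, list a countable basis $O_1,O_2,\dots$ of $\mathbb R^n\setminus\{0\}$, with repetitions allowed, so that $O_i\cap N_{-i}=\emptyset$. At stage $i$ we have finitely many disjoint closed discs in $\partial N_{-i}$, initially none. The stable manifolds of the periodic orbits are null. Therefore the orbits from $O_i$ meet $\partial N_{-i}$ in a nonempty open set. Add a disc, if necessary, so that this set meets the interior of one of the discs.

Modify $V$ in a thin collar just inside $\partial N_{-i}$, by an isotopy that moves all the discs off the stable manifold of the next periodic orbit. The discs then flow to disjoint discs in $\partial N_{-i-1}$, and the induction continues. These modifications preserve C2, C3(b) and the degree. Every orbit through a chosen disc converges to the origin, so each $O_i$ contains an open set of convergent states. ∎

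**Lemma 2.** *Assume $n\ge4$. Let $V$ be a smooth, nowhere zero field of degree zero on $\mathbb R^n\setminus\{0\}$, and let $\eta>0$. There is a diffeomorphism $\varphi$ of $\mathbb R^n\setminus\{0\}$ such that $\varphi_*V$ is horizontal and $|\varphi(x)-x|\le\eta|x|$.*

The proof is given in Appendix A.

*Proof of Theorem 1.* For the integrator, combine Propositions 1 and 2.

For $n\ge4$, take $\mu=\sqrt c$ in Lemma 1 and apply Lemma 2. Set $\varphi(0)=0$. The field $f_0=\varphi_*V$ and the domains $\varphi(N_k)$ satisfy C1, C2 and C3(b). For small $\eta$, (4) gives
$$\{|x|\le\mu^k\}\subset\varphi(N_k)\subset\{|x|<\mu^{k+1}\}.$$
Proposition 1 therefore applies with $\alpha(s)=\mu^2s$. The closed loop has no zero other than the origin. For $\|d\|>0$, the set $\mathcal I_d$ is closed and null, hence nowhere dense. For $d=0$, it is nowhere dense by the last assertion of Lemma 1. ∎

## 5. Optimality of the Inadmissible Set

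*Proof of Theorem 2.* Total stability gives $f(0)=0$. We first construct arbitrarily small trapping domains.

Fix a small $r>0$ and a corresponding $\delta$. Let $\mathcal R$ be the set reachable from $\{|x|<\delta\}$ with disturbances of norm less than $\delta$. Let $\phi_t$ be the flow of $f$. We claim that
$$\phi_t(\overline{\mathcal R})\subset\operatorname{int}\mathcal R,\qquad t>0.$$
Indeed, let $x\in\overline{\mathcal R}$. If $x'\in\mathcal R$ is close to $x$ and $y$ is close to $\phi_t(x)$, the curve
$$s\mapsto\phi_s(x)+(1-s/t)(x'-x)+(s/t)\big(y-\phi_t(x)\big)$$
joins $x'$ to $y$ with a disturbance of norm less than $\delta$.

It follows that $\bigcap_{t\ge0}\phi_t(\overline{\mathcal R})$ is a compact, asymptotically stable set containing $0$. It has a smooth strict Lyapunov function [17]. A small sublevel set is a domain $N\subset\{|x|<r\}$, with $0\in\operatorname{int}N$, along whose boundary $f$ points strictly inward. Adding the bounded components of $\mathbb R^n\setminus N$ to $N$ preserves these properties. By Alexander duality we may therefore assume that
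$$H_i(N;\mathbb Q)=0,\qquad i\ge n-1 .$$

Take $r$ so small that $N\subset U$. There are arbitrarily small vectors $v\notin f(U)$. For such a vector, $f-v$ points inward and has no zero in $N$. The Poincaré–Hopf theorem gives $\chi(N)=0$, and $f$ has degree zero on $\partial N$. Since $H_0(N;\mathbb Q)\ne0$, there is an odd index $i\le n-2$ with $H_i(N;\mathbb Q)\ne0$. This index satisfies
$$n-i\ge\nu_n .$$

Put $O=\operatorname{int}N$. Choose a second trapping domain $N'$ inside a ball $B\subset O$ centred at the origin. Let $K$ consist of the points of $N$ whose orbits never enter $\operatorname{int}N'$. This set is compact and forward invariant, and $0\notin K$.

The flow carries each compact subset of $O\setminus K$ into $B$ in finite time, without leaving $O$. Hence the map $H_i(O\setminus K;\mathbb Q)\to H_i(O;\mathbb Q)$ is zero. The exact sequence of the pair and Alexander–Lefschetz duality give
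$$0\ne H_i(O,O\setminus K;\mathbb Q)\cong\check H_c^{\,n-i}(K\cap O;\mathbb Q).$$
Compactly supported Čech cohomology vanishes above the covering dimension. Therefore $\dim K\ge n-i\ge\nu_n$, which proves L1.

For L2, suppose that such a function $H$ exists. Choose $N$ so small that $\nabla H^\top f\le0$ on $N$ and the origin is the only critical point in $N$. On $\partial N$, the fields $(1-s)f-s\nabla H$, $0\le s\le1$, have no zeros. Thus $\nabla H$ has degree zero on $\partial N$. But a gradient has index one at an isolated critical point that is a local minimum [18]. This contradiction proves L2. ∎

**Remark 3.** The state regulators of [1] dissipate an energy function of the kind described in L2, so they are not totally stable. For example, their integrator feedback vanishes on the $x_3$ axis. From the origin, the constant slip $d=(0,0,\varepsilon)$ gives $x_3=\varepsilon t$. By L2, no other choice of interconnection matrix and nonnegative damping restores total stability.

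## 6. Concluding Remarks

For completely nonholonomic systems with at least four states, and for the nonholonomic integrator, smooth time-invariant feedback achieves input-to-state bounds, with the asymptotic bound failing only on a set of dimension at most $\nu_n$. The lower bound $\nu_n$ holds for every totally stable, locally Lipschitz closed loop that fails Brockett's test, including those of systems with drift.

Theorem 1 is an existence result. It gives no useful estimate of $\gamma$ or of the control effort, and the set $\mathcal I_d$ depends on the disturbance. General systems with three states are covered by Theorem 2, but not by Theorem 1.

## Appendix A. Proof of Lemma 2

We change the transition maps of a horizontal flow in small flow boxes. Related flexibility results are those of Agrachev and Caponigro [14] for compositions of horizontal flows, and of Martínez-Aguinaga and del Pino [15] for embedded horizontal curves.

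### A.1. Reduction to two inputs

We use the following theorem of Coron [16]. For a smooth control system $\dot x=F(x,v)$, with $v$ in an open subset of a Euclidean space, let $\mathfrak a(x,v)$ be the span at $x$ of

- the fields $\partial_v^\beta F(\cdot,v)$ with $|\beta|\ge1$, and
- all brackets of length at least two of the fields $\partial_v^\beta F(\cdot,v)$ with $|\beta|\ge0$.

Consider the smooth feedbacks $v(x)$ for which $X=F(\cdot,v(\cdot))$ has no zeros. Among them, those satisfying
$$\operatorname{span}\{\operatorname{ad}_X^j(\partial_{v_i}F(\cdot,v(\cdot)))(x)\}_{i,j}=\mathfrak a(x,v(x))\quad\text{for every }x$$
are dense in the Whitney $C^\infty$ topology.

Applied to $F=S(x)v$, this gives a frame $X,X_2,\dots,X_m$ of $\mathcal D$ such that $X$ and the fields $\operatorname{ad}_X^jX_i$ span $\mathbb R^n$ everywhere. We claim that, for suitable smooth functions $h_i$, the single field $Y=X_2+\sum_{i\ge3}h_iX_i$ satisfies
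$$\operatorname{span}\{X,\operatorname{ad}_X^jY:j\ge0\}=\mathbb R^n\quad\text{everywhere}. \tag{5}$$

Let $x$ range over a compact set, and let $\zeta$ be a unit covector annihilating $X(x)$. One of the functions $b_i(t)=\zeta\cdot((e^{tX})^*X_i)(x)$ vanishes to order at most $\ell$ at $t=0$, with $\ell$ independent of $(x,\zeta)$. Consider the requirement
$$b_2(t)+\sum_{i\ge3}h_i(e^{tX}x)b_i(t)=O(t^{r+1}).$$
For $r\ge\ell$, it is either impossible or includes $r+1-\ell$ independent affine conditions on the $r$-jet of $h$ at $x$. Take $r+1-\ell>2n$. The pair $(x,\zeta)$ ranges over fewer than $2n$ dimensions. Hence adding almost any polynomial of degree $r$ to $h$ makes the requirement fail for all $(x,\zeta)$. So (5) is an open dense condition on each compact set, and Baire's theorem proves the claim.

From now on, replace $\mathcal D$ by $\operatorname{span}(X,Y)$. Call a nowhere zero horizontal field *regular* if it satisfies (5) with a complementary horizontal field. Regularity is unchanged by rescaling and is $C^\infty$-open on compact sets. By Coron's theorem, it is dense among nowhere zero horizontal fields.

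### A.2. Prescribing a transition map

A *flow box* for $X$ is an embedded $[-1,1]\times\Sigma$, where $\Sigma$ is a closed $(n-1)$-ball and $X=\partial_t$ after rescaling. A *plug* is a nowhere zero field on the box that equals $X$ near the boundary and all of whose orbits run from $t=-1$ to $t=1$. Its transition map on $\Sigma$ is called its *holonomy*. Let $\mathcal G$ be the group of endpoints of isotopies of the identity that are compactly supported in $\operatorname{int}\Sigma$.

**Lemma 3.** *If $n\ge4$ and $X$ is regular, every $g\in\mathcal G$ is the holonomy of a regular horizontal plug.*

*Proof.* Write $\mathcal D=\operatorname{span}(\partial_t,Y_t(\xi))$, where $\xi\in\Sigma$ and $Y_t$ is tangent to $\Sigma$. Regularity says that the derivatives $\partial_t^jY_t(\xi)$, $j\ge0$, span $\mathbb R^{n-1}$.

**Step 1: correcting small errors.** Let $\chi\ge0$ be a bump function supported in an interval $J$. Consider
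$$\dot\xi=\chi(t)\langle Y_t(\xi_0),c\rangle Y_t(\xi),\qquad\xi(-1)=\xi_0 .$$
At $c=0$, the derivative of the endpoint with respect to $c\in\mathbb R^{n-1}$ is the invertible matrix $\int\chi Y_tY_t^\top dt$.

Let $g$ be compactly supported and $C^1$-close to the identity. The implicit function theorem gives a compactly supported, $C^1$-small function $c(\xi_0)$ for which the endpoint is $g(\xi_0)$. The intermediate maps $\xi_0\mapsto\xi(t)$ are $C^1$-close to the identity, so they are diffeomorphisms. Their tracks define a horizontal plug supported in $J\times\Sigma$. This plug tends smoothly to $X$ when $g$ tends smoothly to the identity.

It therefore suffices to approximate each $g\in\mathcal G$ in $C^1$ by holonomies of horizontal plugs supported in $|t|<1/2$. Indeed, first correct the error in $J=(1/2,2/3)$. Then approximate the plug by a regular field, cutting off the change near the boundary of $[-3/4,3/4]\times\Sigma$, where the plug is already regular. Finally, correct the remaining $C^\infty$-small error in $J=(3/4,1)$. This last correction preserves regularity.

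**Step 2: shears.** A *shear along* a field $L$ is the time-one map of a compactly supported, time-dependent field $h_\lambda L$. We may take $h_\lambda=0$ near $\lambda=0,1$. For a function $a(\xi)$, put $Y_a(\xi)=Y_{a(\xi)}(\xi)$.

In the coordinates $(t',\xi)$, where $t'=t-a(\xi)$, the equation
$$\frac{d\xi}{dt'}=\delta^{-1}h_{t'/\delta}(\xi)\,Y_{a+t'}(\xi),\qquad0\le t'\le\delta,$$
defines a horizontal plug. As $\delta\to0$, its holonomy converges smoothly to the corresponding shear along $Y_a$. This proves the following statement, which does not use regularity.

$(*)$ *If $a_1<\dots<a_K$, a composition of shears along $Y_{a_1},\dots,Y_{a_K}$, performed in this order, is a smooth limit of holonomies of horizontal plugs supported near the graphs $t=a_i(\xi)$.*

**Step 3: localization.** Apply Coron's theorem to $\dot\xi=Y_v(\xi)$, with scalar control $|v|<1/4$. We obtain a function $a$ such that $Y_a$ and the fields $\operatorname{ad}_{Y_a}^j(\partial_tY_t|_{t=a})$ span $\mathbb R^{n-1}$ everywhere. Replacing $t$ by $t-a(\xi)$, assume that $a=0$.

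Let $\mathcal A$ consist of those $g\in\mathcal G$ that, for every $\eta>0$, are $C^1$-approximated within $\eta$ by the holonomy of a horizontal plug supported in $0<t<\eta$. Another such plug can always be placed before a given one. Thus $\mathcal A$ is a $C^1$-closed semigroup.

By Trotter's formula, the compactly supported fields whose flows lie in $\mathcal A$ form a vector space. Partitions of unity and time discretization then reduce the desired equality $\mathcal A=\mathcal G$ to a local statement:

$(**)$ *Every point of $\operatorname{int}\Sigma$ has a neighbourhood $Q$ with a frame such that, for each frame field $Z$ and each $h\in C_c^\infty(Q)$, the flow of $hZ$ lies in $\mathcal A$.*

Near the given point, choose a first integral $s$ of $X$ with $Y_ts\ne0$. Complete it by first integrals $y\in\mathbb R^{n-2}$ of $Y_t$, depending smoothly on $t$. In these coordinates, centred at the point,
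$$X=\partial_t+A(t,s,y)\cdot\partial_y,\qquad\mathcal D=\operatorname{span}(X,\partial_s).$$
By our choice of the slice $t=0$, the vectors $\partial_s^jA(0)$, $j\ge1$, span $\mathbb R^{n-2}$.

**Step 4: changing the drift by averaging.** Choose a cutoff $\chi(s,y)$ equal to one near zero. Choose smooth 1-periodic functions $\rho_0,\dots,\rho_{n-2}$ that vanish near the integers, with $\rho_0$ small and nonconstant, and with
$$\int_0^1\partial_sA(0,\rho_0(\omega),0)\,\rho_i(\omega)\,d\omega=e_i,\qquad i\ge1 .$$
Here $e_i$ is the standard basis of $\mathbb R^{n-2}$. The spanning property makes this choice possible. Put
$$\sigma=s+\chi\Big(\rho_0(\omega)+\sum_{i\ge1}\lambda_i\rho_i(\omega)\Big),\qquad\bar A_\lambda=\int_0^1A(t,\sigma,y)\,d\omega .$$

The implicit function theorem gives $c_0>0$ and a neighbourhood of zero with the following property. Let $v(t,s,y)$ be spatially supported in that neighbourhood, with $|v|+|\partial_sv|<c_0$. For small $|t|$, we have $\bar A_0+v=\bar A_\lambda$ for a smooth function $\lambda(t,s,y)$ that vanishes where $v$ does and for which $\partial_s\sigma>0$. Call such a drift $B=\bar A_0+v$ *attainable*. No bound on $\partial_tv$ or $\partial_yv$ is required.

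Let $B$ be attainable on a short interval $[t_0,t_1]$. Let $\Phi_t$ be the flow of $B\cdot\partial_y$ from $t_0$, and put $L_t=\Phi_t^*\partial_s$ and $L_a(\xi)=L_{a(\xi)}(\xi)$. Suppose that $t_0<a_1<\dots<a_K<t_1$. Let $g_i$ be a shear along $L_{a_i}$, supported in a flow box of that field. Assume that on this box either $a_i$ is constant, or the derivative $L_{a_i}a_i$ has only simple zeros along the orbits of $L_{a_i}$.

*Claim.* The map $\Phi_{t_1}\circ g_K\circ\dots\circ g_1$ is a $C^1$-limit of transition maps, from $t_0$ to $t_1$, of horizontal plugs supported between these times.

To prove the claim, set $\omega=N(t-t_0)/(t_1-t_0)$, with $N$ a large integer. The map $(t,s,y)\mapsto(t,\sigma,y)$ is a diffeomorphism equal to the identity near the boundary of the slab. It pulls $\mathcal D$ back to
$$\operatorname{span}(\partial_t+A_N\cdot\partial_y,\ \partial_s),\qquad A_N=A(t,\sigma,y).$$
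Let $\Phi_t^N$ be the flow of $A_N\cdot\partial_y$, and put $L_t^N=(\Phi_t^N)^*\partial_s$.

By periodic averaging, $\Phi_t^N\to\Phi_t$ and $L_t^N\to L_t$ with all spatial derivatives, uniformly in $t$. Moreover,
$$\partial_tL_t^N=-(\Phi_t^N)^*(\partial_sA_N\cdot\partial_y)=\partial_tL_t+R(t,\omega,\xi)+o(1),$$
where $R$ is smooth and periodic with mean zero in $\omega$. For $a=a_i$, it follows that $L_a^N\to L_a$ uniformly and
$$DL_a^N=DL_a+R(a,\omega(a),\xi)\otimes da+o(1).$$

The integrals of the oscillatory term along orbit segments of $L_a^N$ tend to zero uniformly. This is trivial for constant $a$. Otherwise, integrate by parts where $|L_aa|\ge\eta$. The remaining part of the segment has length $O(\eta)$, because the zeros are simple.

Thus the variational equations have bounded coefficients whose primitives converge uniformly. By Gronwall's inequality, the flows of $L_a^N$ converge in $C^1$ to the flow of $L_a$. Comparing them from a common transversal gives conjugacies between the two fields that tend to the identity in $C^1$. These conjugacies turn $g_i$ into shears along $L_{a_i}^N$ that converge to $g_i$ in $C^1$. Applying $(*)$ to $\partial_t+A_N\cdot\partial_y$ proves the claim.

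**Step 5: proof of $(**)$.** Put $b=\bar A_0(0)$ and $Z_*=\partial_s\bar A_0(0)$. For a constant vector $Z$, cut off $b+sZ-\bar A_0$ at scale $r$ in $s$ and scale $r^2$ in $y$. For $|t|\le r^2$, the resulting $v$ satisfies
$$|v|+|\partial_sv|=O(r+|Z-Z_*|).$$
So for every $Z$ near $Z_*$ there is an attainable drift $B^0$, with $|v|+|\partial_sv|<c_0/2$, that equals $b+sZ$ on a fixed neighbourhood of zero. Let $Q$ be a much smaller ball.

Our frame consists of $\partial_s$ and $n-2$ independent vectors $Z$ near $Z_*$. Fix one such $Z$, and let $g$ be a flow map of $h\partial_s$ or $hZ$, where $h\in C_c^\infty(Q)$. Since $n\ge4$, there are linear coordinates $y=(z,w,y')$ with $Z=\partial_z$ and $w$ scalar. The variable $y'$ is absent when $n=4$.

Take $[t_0,t_1]=[\tau,6\tau]$, with $\tau$ small, and measure time by $\theta=t-\tau$. In the region where $B^0=b+sZ$, its flow is
$$\Phi^0_\theta(s,y)=(s,\ y+\theta(b+sZ)).$$

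Introduce an auxiliary angle $\vartheta$. On $Q\times S^1$, the fields
$$V_\pm=\partial_s-\tau(2+\sin\vartheta)\partial_z\pm\partial_\vartheta$$
and their brackets span $\partial_s,\partial_z,\partial_\vartheta$ everywhere. For any fields $V,V'$ and any cutoff $\chi$ equal to one near the support of $h$,
$$h[V,V']=[hV,\chi V']+(V'h)V.$$
The Trotter and commutator formulas therefore approximate $g\times\mathrm{id}$, in $C^\infty$, by a product of time-one flows of fields $h_iV_{c_i}$, $1\le i\le K$. Here $c_i=\pm1$ and $h_i\in C_c^\infty(Q\times S^1)$.

We realize this product by setting $\vartheta=w/\epsilon$. Take $\delta>0$ with $(K+1)\delta<\tau/2$. Choose a smooth function $\Gamma_0$, supported in $(0,(K+1)\delta)$, with $\Gamma_0(i\delta)=c_i$. Put
$$\Gamma(\theta,\vartheta)=\Gamma_0\big(\theta-\tau(2+\sin\vartheta)\big).$$
Let $\vartheta+E(\theta,s,\vartheta)$ be the time $-s$ flow of $\Gamma(\theta,\cdot)\partial_\vartheta$. Define $\Psi_\theta$ by changing only $w$:
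$$w\longmapsto w+\epsilon\chi_1(s,y)\,E(\theta,s,w/\epsilon).$$
Here $0\le\chi_1\le1$ is supported in the region where the formula for $\Phi^0_\theta$ holds, and equals one on a ball much larger than $Q$. Since $1+\partial_\vartheta E>0$, the map $\Psi_\theta$ is a diffeomorphism for small $\epsilon$. It is the identity for $\theta\le\tau$ and for $\theta\ge4\tau$.

Put $\Phi_\theta=\Phi^0_\theta\circ\Psi_\theta$. Its generator differs from $B^0$ by $(\epsilon\chi_1\partial_\theta E)\circ\Phi_\theta^{-1}$ in the $w$ direction. The field $L_\theta=\Phi_\theta^*\partial_s$ is bounded, and its $w$ component is $O(\epsilon)$. Hence this difference and its $s$ derivative are $O(\epsilon)$. The generator is therefore attainable for small $\epsilon$. Where $\chi_1=1$, we have
$$L_\theta=\partial_s-\theta\partial_z+\epsilon\Gamma(\theta,w/\epsilon)\partial_w .$$

Use the ordered graphs $\theta=a_i$, where
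$$a_i=\tau\big(2+\sin(w/\epsilon)\big)+i\delta\quad(i\le K),\qquad a_{K+1}=4\tau,\qquad a_{K+2}=\tfrac92\tau .$$
For $i\le K$,
$$L_{a_i}=\partial_s-a_i\partial_z+\epsilon c_i\partial_w,\qquad L_{a_i}a_i=c_i\tau\cos(w/\epsilon).$$
The zeros of the last function are simple along orbits, so the claim of Step 4 applies.

Let $g_i$ be the time-one flow of $h_i(s,y,w/\epsilon)L_{a_i}$. This is the restriction to $\vartheta=w/\epsilon$ of the flow of
$$h_i\,(V_{c_i}-i\delta\partial_z+\epsilon c_i\partial_w).$$
These fields converge smoothly to $h_iV_{c_i}$ as $\delta,\epsilon\to0$. Write $\mathsf x=(s,z)$, and recall that $g$ preserves $w$ and $y'$. The error $e=g_K\circ\dots\circ g_1\circ g^{-1}$ then has the form
$$e(\mathsf x,w,y')=\big(\mathsf x+P(s,y,w/\epsilon),\ w+\epsilon P'(s,y,w/\epsilon),\ y'\big).$$
The functions $P,P'$ are compactly supported in $Q\times S^1$. They can be made arbitrarily $C^1$-small there, by choosing first the product, then $\delta$, and then $\epsilon$.

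Let $e_2$ make only the displayed change in $w$. It is $C^1$-close to the identity. The map $e_1=e\circ e_2^{-1}$ preserves each plane on which $w$ and $y'$ are constant. It is $C^1$-close to the identity along those planes, because the $\mathsf x$ derivative of the $w$ component of $e_2^{-1}$ is $O(\epsilon\|P'\|_{C^1})$.

The fields
$$L_{a_{K+1}}=\partial_s-4\tau\partial_z,\qquad L_{a_{K+2}}=\partial_s-\tfrac92\tau\partial_z$$
form a basis of these planes, fixed before the errors were chosen. In the corresponding linear coordinates, factor $e_1^{-1}$ by changing first one coordinate and then the other. Each factor is compactly supported and increasing along its lines, so it is a shear. We obtain $e_1^{-1}=g_{K+2}\circ g_{K+1}$, and hence
$$g_{K+2}\circ\dots\circ g_1=e_2\circ g .$$

By Step 4, transition maps of horizontal plugs approximate $\Phi^0_{5\tau}\circ e_2\circ g$ in $C^1$. As $\tau\to0$, both $\Phi^0_{5\tau}$ and the transition maps of $X$ within $[0,6\tau]$ tend smoothly to the identity. Thus $g\in\mathcal A$. This proves $(**)$ and Lemma 3. ∎

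### A.3. Completion of the proof

Call a field $V'$ on $\mathbb R^n\setminus\{0\}$ *matched by $\varphi$* if $\varphi_*V'$ is regular and horizontal. Suppose that $V''$ is obtained from $V'$ by inserting a plug with holonomy in $\mathcal G$. Apply Lemma 3 in the image of the box under $\varphi$, and pull the result back. This gives a field $\widetilde V$, matched by $\varphi$, with the same holonomy as $V''$.

Rescale $V''$ and $\widetilde V$ inside the box so that their crossing times agree. Identifying their flows from the entrance gives a diffeomorphism $\beta$ supported in the box. It carries $V''$ to a positive multiple of $\widetilde V$. Hence $V''$ is matched by $\varphi\circ\beta$.

Next consider a homotopy of nowhere zero fields that starts at a matched field and is constant outside a compact set. Divide it into $L$ stages, each satisfying $|V''-V'|\le|V'|/8$. Perform each stage one cube at a time, using a partition of unity subordinate to slightly enlarged cubes of a grid of mesh $h$.

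For small $h$, all fields occurring near one cube during one stage make an angle less than $\pi/4$ with a fixed direction. Each change is therefore a plug in a flow box of diameter at most $C_nh$. Linear interpolation shows that its holonomy belongs to $\mathcal G$. The cubes can be ordered in $C_n'$ classes, with disjoint boxes in each class. The constants depend only on $n$. The final field is thus matched by $\varphi\circ\beta$, where $\beta$ is supported near the compact set and moves points by at most $LC_nC_n'h$. This displacement can be made arbitrarily small.

Finally, the regular field $X$ of Section A.1 has no zero on $\mathbb R^n$, so it has degree zero. By Hopf's theorem there is a smooth homotopy $V_\lambda$ of nowhere zero fields on $\mathbb R^n\setminus\{0\}$, from $X$ to $V$. Choose a smooth periodic function $\ell$ of $\log|x|$, with values in $[0,1]$, that equals zero on one interval and one on another.

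Pass first from $X$ to $V_{\ell(x)}(x)$, and then from this field to $V$. Each passage is supported in a locally finite union of disjoint compact annuli. Apply the preceding construction separately in disjoint neighbourhoods of these annuli, with sufficiently small displacements. The two resulting diffeomorphisms compose to a map $\varphi$ that matches $V$ and satisfies $|\varphi(x)-x|\le\eta|x|$. ∎

## References

1. B. Yi, R. Ortega and W. Zhang, Smooth, time-invariant regulation of nonholonomic systems via energy pumping-and-damping, arXiv:1812.11538.
2. R. W. Brockett, Asymptotic stability and feedback stabilization, in *Differential Geometric Control Theory*, Birkhäuser, 1983.
3. G. Escobar, R. Ortega and M. Reyhanoglu, Regulation and tracking of the nonholonomic double integrator: a field-oriented control approach, *Automatica* 34, 1998.
4. L. Rifford, Stratified semiconcave control-Lyapunov functions and the stabilization problem, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 22, 2005.
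5. L. Rifford and E. Trélat, On the stabilization problem for nonholonomic distributions, *J. Eur. Math. Soc.* 11, 2009.
6. Yu. S. Ledyaev and E. D. Sontag, A Lyapunov characterization of robust stabilization, *Nonlinear Anal.* 37, 1999.
7. M. Malisoff, L. Rifford and E. D. Sontag, Global asymptotic controllability implies input-to-state stabilization, *SIAM J. Control Optim.* 42, 2004.
8. P. Morin and C. Samson, Practical stabilization of driftless systems on Lie groups: the transverse function approach, *IEEE Trans. Automatic Control* 48, 2003.
9. C. Prieur and E. Trélat, Quasi-optimal robust stabilization of control systems, *SIAM J. Control Optim.* 45, 2006.
10. D. Angeli, An almost global notion of input-to-state stability, *IEEE Trans. Automatic Control* 49, 2004.
11. A. Rantzer, A dual to Lyapunov's stability theorem, *Systems & Control Letters* 42, 2001.
12. M. D. Kvalheim and D. E. Koditschek, Necessary conditions for feedback stabilization and safety, arXiv:2106.00215.
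13. D. Asimov, Round handles and non-singular Morse–Smale flows, *Ann. of Math.* 102, 1975.
14. A. Agrachev and M. Caponigro, Controllability on the group of diffeomorphisms, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 26, 2009.
15. J. Martínez-Aguinaga and Á. del Pino, Classification of tangent and transverse knots in bracket-generating distributions, arXiv:2210.00582.
16. J.-M. Coron, Linearized control systems and applications to smooth stabilization, *SIAM J. Control Optim.* 32, 1994.
17. F. W. Wilson, Smoothing derivatives of functions and applications, *Trans. Amer. Math. Soc.* 139, 1969.
18. H. Amann, A note on degree theory for gradient mappings, *Proc. Amer. Math. Soc.* 85, 1982.
19. W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, 1941.
20. P. Seibert, Stability under perturbations in generalized dynamical systems, in *International Symposium on Nonlinear Differential Equations and Nonlinear Mechanics*, Academic Press, 1963.
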